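# Pixel Masking in Compressive Image Sensors With a Bounded Number of Snapshots and Polynomial Compression

Claude

*Autonomous unpublished manuscript*

***Abstract*—A compressive image sensor based on modulations and permutations reads each of its $n$ pixels once per snapshot. It is known not to be universal with one snapshot. This work shows that, at polynomial compression, a strong obstruction remains for every fixed number $s$ of snapshots, whatever the signs, permutations, analog gains and decoder. We prove that every real matrix with $n$ columns, at most $n^{1-c}$ rows and at most $s$ nonzero entries per column has a kernel vector of peak amplitude 1 and $\ell_1$ norm at most $\exp(O_{s,c}((\log\log n)^{s-1}))$. The earlier bounds known to us for all such matrices are powers of $n$ once $s$ is large in terms of $c$. For fixed $s$ and $c$, it follows that a unit source at almost any pixel gives exactly the same measurements as a faint signed background of total flux $n^{o(1)}$. No linear post-processing brings the coherence below $n^{-o(1)}$. Uniform $\ell_2/\ell_1$ recovery in the pixel or Haar basis is limited to sparsity $n^{o(1)}$. The results are worst-case and asymptotic, and their constants are too large to be informative at VGA resolution.**

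***Index Terms*—Image sensor, compressive sensing, modulations, permutations, sparse matrices, coherence, lower bounds.**

## I. INTRODUCTION

Compressive Sensing (CS) in the focal plane is limited by the number of times a pixel can be read. In the architecture of Benjilali, Guicquero, Jacques and Sicard [1], a snapshot multiplies each pixel by a sign, permutes each row of the image and sums the columns. After $s$ snapshots, each pixel has entered $s$ measurements.

The authors of [1] bound the coherence of their random matrix by roughly $s^{-1/2}$ and observe that this is far from the Welch bound. They also exhibit two images that one snapshot cannot distinguish, and they expect sparsity in a wavelet or frequency basis to avoid the problem in practice. One may hope to improve these guarantees with a few more snapshots, better permutations, analog gains or more digital processing. This work proves a limit on all these changes at once.

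### A. Mathematical Concepts Related to CS

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $e_i$ is the image equal to 1 at pixel $i$ and 0 elsewhere. A matrix $\Phi\in\mathbb R^{m\times n}$ is *$s$-sparse* if each column has at most $s$ nonzero entries.

*Definition 1:* The coherence $\mu(\Phi)$ of a matrix without zero columns is the largest absolute inner product between two distinct columns, after normalizing them in $\ell_2$.

For $m\ll n$, the Welch bound gives $\mu(\Phi)\gtrsim m^{-1/2}$. Dense random sign matrices reach it up to a factor $O(\sqrt{\log n})$ [2].

*Definition 2:* Pixel $i$ is *masked with flux $D$* if there is a background $z\in\mathbb R^n$ such that
$$z_i=0,\qquad \Phi z=\Phi e_i,\qquad \|z\|_1\le D.$$
It is masked *within* $G\subseteq[n]$ if $z$ can be chosen with support in $G$.

### B. Recovery and Inference in the CS Domain

Two images whose difference lies in $\ker\Phi$ cannot be separated by any decoder or classifier. Uniform noiseless recovery guarantees are therefore properties of the kernel [3], [4]. Coherence and the Restricted Isometry Property (RIP) are not: they change when the measurements are multiplied by an invertible matrix. A lower bound on either of them leaves open what an accurate digital processor could do. Masking excludes every processor.

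### C. Related Prior Works

Sparse matrices built from expanders give exact recovery and $\ell_1/\ell_1$ error bounds [5]. Their limitations have mostly been studied through conditioning. Column sparsity lower bounds for incoherence and the RIP appear in [6], [7], and the invertibility of column subsets is studied in [8].

Closest in spirit is the work of Guruswami, Manohar and Mosheiff [9]. They find compressible kernel vectors for *random* biregular sign matrices of constant rate, using tree-like neighborhoods and a bound on the smallest singular value. Neither tool is available for an arbitrary matrix. For graph incidence matrices, Schild, Rao and Srivastava [10] prove a polylogarithmic localization bound for the projection onto the row space.

For arbitrary sparse matrices, the standard tool is cell sampling [11], applied to sketches by Larsen, Nelson and Nguyen [12]. In our setting it yields a dependent set of about $m(m/n)^{1/(s-1)}$ columns. When $m=n^{1-c}$ and $s>1/(1-c)$, this is a positive power of $n$. Spectral refutation methods improve the exponent in related cell-probe problems [13], [14], but their bounds also remain polynomial for large fixed $s$. We know of no earlier subpolynomial bound on the masking flux for all $s$-sparse matrices.

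Our proof borrows three ideas. Small-set expansion limits the number of large eigenvalues, as in [15]. Rescaling columns can make vectors flat, as in [16], [17]. Inclusion–exclusion leaves only terms involving all components, as in the connected-kernel equations of scattering theory [18].

### D. Contributions

For fixed $s$ and polynomial compression, this work provides:

1. a **kernel vector of quasi-polylogarithmic flux** for every real $s$-sparse matrix, with no assumption on its entries or conditioning (Section II-A);
2. a **masking theorem for almost every pixel**, with limits on coherence, recovery and inference (Sections II-B and II-C);
3. **sensor configurations** showing that the number of exceptional pixels is nearly optimal and that high compression is needed (Section II-D).

Sections III–V prove the first result.

## II. LIMITS OF THE SENSING SCHEME

### A. Mathematical Model

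For an $n_r\times n_c$ focal plane, the matrix of [1] is, up to normalization, an $s\times n_r$ array of signed $n_c\times n_c$ permutation matrices. It is $s$-sparse, with $n=n_rn_c$ and $m=sn_c$. For fixed $s$ and a fixed aspect ratio, $m=\Theta(\sqrt n)$. We allow any real $s$-sparse matrix, which also covers arbitrary routing and gains. Put
$$D(n,s,c)=\exp\!\Big((2^s/c)^{11s^2}(\log\log n)^{s-1}\Big).\tag{1}$$

*Theorem 1:* Let $s\ge2$, $0<c\le1$, $n\ge16$ and $1\le m\le n^{1-c}$. Every $s$-sparse $\Phi\in\mathbb R^{m\times n}$ has a vector $x\in\ker\Phi$ with
$$\|x\|_\infty=1,\qquad \|x\|_1\le D(n,s,c).$$

For fixed $c$, the bound is $n^{o(1)}$ as long as $s\le\frac13(\log\log n)^{1/3}$. For fixed $s$, it is $n^{o(1)}$ as long as $c\ge(\log n)^{-1/(12s^2)}$.

### B. Masking of Almost Every Pixel

*Theorem 2:* Let $s\ge2$, $0<c\le1$, $n\ge16$, $L\ge1$ and $D=D(n,s,c)$. Let $\Phi\in\mathbb R^{m\times n}$ be $s$-sparse. All but at most $2Lmn^c$ pixels are masked with flux $D$ by a background satisfying $\|z\|_\infty\le2D/L$.

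*Proof:* Any set $G'$ of at least $mn^c$ pixels contains a pixel masked with flux $D$ within $G'$. Indeed, $m\le|G'|^{1-c}$, so Theorem 1 applies to these columns. (If $|G'|<16$, any nonzero kernel vector will do.) Take $i$ with $|x_i|=1$ and $z=e_i-x/x_i$.

Let $G$ contain each pixel independently with probability $1/L$. Let $\mathcal E_i$ be the event that $i$ is masked with flux $D$ within $G\setminus\{i\}$. By the first paragraph, $\mathcal E_i$ fails for fewer than $mn^c$ pixels of $G$. Since $\mathcal E_i$ is independent of the event $i\in G$,
$$\sum_i \frac1L\,\mathbb P(\mathcal E_i^{\,c})\le mn^c.$$
Thus $\mathbb P(\mathcal E_i)\ge1/2$ for all but $2Lmn^c$ pixels. For such a pixel, choose a background for each $G$ in $\mathcal E_i$ and average conditionally on $\mathcal E_i$. The average has flux at most $D$, and $|z_j|\le D\,\mathbb P(j\in G\mid\mathcal E_i)\le2D/L$. ∎

### C. Coherence, Recovery and Inference

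*Corollary 1:* Fix $s\ge2$ and $0<\epsilon<1$. Let $\Phi\in\mathbb R^{m\times n}$ be $s$-sparse, with $m\le n^{1-\epsilon}$ and $n\to\infty$.

1. For every matrix $T$ such that $T\Phi$ has no zero column, $\mu(T\Phi)\ge1/D(n,s,\epsilon)=n^{-o(1)}$.
2. Fix $b$, $C_0$ and $p\in(1,\infty]$. Let $\Psi$ be an orthonormal basis with at least $n/2$ atoms supported on at most $b$ pixels each. If some decoder computes from $\Phi\Psi x$ an estimate satisfying $\|\hat x-x\|_p\le C_0k^{1/p-1}\|x\|_1$ for all $x$, then $k\le n^{o(1)}$.
3. Let $D=D(n,s,\epsilon/3)$. For all but $2n^{1-\epsilon/3}$ pixels $i$, there are nonnegative images $u,u'$ of total intensity at most $D+1$ with
$$u_i=1,\qquad\|u'\|_\infty\le2Dn^{-\epsilon/3},\qquad\Phi u=\Phi u'.$$

*Proof:* For 1), rescale the columns of $\Phi$ so that those of $T\Phi$ have unit norm. The rescaled matrix is still $s$-sparse. Take $x$ from Theorem 1, with $x_i=1$ after a sign change. Pairing $T\Phi x=0$ with column $i$ gives $1\le\mu(T\Phi)\|x\|_1$.

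For 2), the columns of $\Phi\Psi$ belonging to the small atoms form an $sb$-sparse matrix. For large $n$, Theorem 1 applies to it with $c=\epsilon/2$. The vectors $x$ and $-x$ have the same measurements, so one of them is decoded with error at least $\|x\|_p\ge1$. Hence $k^{1-1/p}\le C_0D(n,sb,\epsilon/2)$.

For 3), apply Theorem 2 with $c=\epsilon/3$ and $L=n^{\epsilon/3}$. Split $z=z^+-z^-$ and take $u=e_i+z^-$ and $u'=z^+$. ∎

Part 2 covers the pixel basis and the Haar basis. Its hypothesis is weaker than the usual $\ell_p/\ell_1$ guarantee, which dense random matrices achieve for $1<p\le2$ with $k$ of order $m/\log(n/m)$ [2].

Part 3 says that no classifier can always tell a bright point from an almost black scene. Dense measurements solve this task easily. By Hoeffding's inequality, there is a normalized sign matrix $\Gamma$ with $O(D^2\log n)=n^{o(1)}$ rows and coherence at most $1/(8(D+1))$. The linear statistic $\langle\Gamma e_i,\Gamma u\rangle$ is then within $1/8$ of $u_i$ for every image of total intensity at most $D+1$.

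### D. Matching Configurations

*Proposition 1:* Consider the sensor of [1] with $2\le s\le n_r$.

1. For some signs and permutations, $(1-1/s)m$ pixels cannot be masked with any flux.
2. Let $h\ge0$ be an integer with $n_c\ge20(sn_r)^{2h+2}$. For independent uniform permutations, with probability at least $1/2$, at least half of the pixels cannot be masked with flux below $s(s-1)^h$.

*Proof:* For 1), use identity permutations. Give all pixels the sign $+$, except that snapshot $a\ge2$ negates image row $a-1$. Subtracting it from the first snapshot reveals that row.

For 2), explore the bipartite graph of pixels and measurements from pixel $i$ to depth $2h+2$. At most $M=2(sn_r)^{h+1}$ edges are revealed. Each new edge reaches an already discovered node with conditional probability at most $M/(n_c-M)$. The explored graph is therefore a tree except with probability $M^2/(n_c-M)\le1/4$. By Markov's inequality, with probability at least $1/2$ it is a tree for at least half of the pixels.

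For such a pixel, change the signs of rows and columns so that all entries on the tree equal 1. Let $y$ equal $(-1/(s-1))^d$ on the measurements at depth $2d+1$, for $0\le d\le h$, and 0 elsewhere. This is a dual version of the tree vector of [9]. We have $(\Phi^\top y)_i=s$, and all other entries of $\Phi^\top y$ are at most $(s-1)^{-h}$ in absolute value. Any background therefore satisfies $s=\langle y,\Phi z\rangle\le(s-1)^{-h}\|z\|_1$. ∎

For fixed $s$, Theorem 2 with $L=1$ and $c\to0$ slowly masks all but $mn^{o(1)}$ pixels with flux $n^{o(1)}$. Part 1 shows that this count is optimal up to the factor $n^{o(1)}$.

For fixed $s\ge3$, part 2 shows that the flux needed to mask most pixels can be exponential in $1/c$ when $n_r=n^c$. It can be a power of $n$ when $n_r$ is bounded.

## III. PARTITIONS OF THE FOCAL PLANE

We prove Theorem 1 by projecting a pixel onto the kernel of a more constrained, rescaled system. This section splits the pixels into cells on which the snapshots mix well. Section IV shows that the projection has small $\ell_1$ norm, apart from a remainder of small trace on each cell. Section V rescales the pixels to make all these remainders flat at once.

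### A. Reduction

Set
$$\alpha=\frac{c}{2^{s+8}s^4},\qquad\beta=\frac{\alpha}{4s},\qquad\kappa=\frac{30}{\beta^2},\qquad\lambda=\log\log n\ge1.$$
Note that $1/\beta\le(2^s/c)^{11}$. If $n^{c/2}<128s^4$, then $\log n\le1/\beta$, so $D(n,s,c)\ge n$ and any nonzero kernel vector suffices. We therefore assume $n^{c/2}\ge128s^4$.

List the nonzero entries of column $j$ as $g_1(j),\dots,g_s(j)$, padding with zeros placed in arbitrary rows. Let $\mathcal P_a$ partition the pixels according to the row of their $a$th entry. It has at most $m$ cells. If $\mathcal Q_a$ refines $\mathcal P_a$ for each $a$, the equations
$$\sum_{j\in Q}g_a(j)x_j=0\qquad(a\in[s],\ Q\in\mathcal Q_a)\tag{2}$$
imply $\Phi x=0$.

The partitions chosen below do not depend on the numbers $g_a(j)$, and the set $\{x:\|x\|_\infty=1,\ \|x\|_1\le D\}$ is compact. By passing to a limit, it suffices to solve (2) when **the $g_a(j)$ are algebraically independent over $\mathbb Q$**.

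### B. Entropy Minimization

Write $\mathcal Q(j)$ for the cell of a partition $\mathcal Q$ containing $j$. A family of partitions $(\mathcal Q_I)_{\emptyset\ne I\subseteq[s]}$ is *admissible* if $\mathcal Q_a:=\mathcal Q_{\{a\}}$ refines $\mathcal P_a$ and $\mathcal Q_J$ refines $\mathcal Q_I$ whenever $J\subseteq I$. On a cell $P$, expectations and $L_p(P)$ norms refer to the uniform probability measure.

*Lemma 1:* There is an admissible family with the following properties.

(a) The total number $N$ of cells of $\mathcal Q_1,\dots,\mathcal Q_s$ is at most $n/(64s^3)$.

(b) Let $|I|\ge2$, $I=J\cup J'$ with $J,J'$ nonempty, and $P\in\mathcal Q_I$. Let $F,F'\ge0$ be functions on $P$, constant on the cells of $\mathcal Q_J$ and $\mathcal Q_{J'}$ respectively. Then
$$\mathbb E[FF']\le\kappa\,\|F\|_{L_r}\|F'\|_{L_r},\qquad r=\frac{2}{1+\beta}.\tag{3}$$

*Proof:* Let $H(\mathcal Q)=\frac1n\sum_j\log(n/|\mathcal Q(j)|)$. Choose an admissible family minimizing
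$$\sum_{a}H(\mathcal Q_a)-\alpha\sum_{|I|\ge2}H(\mathcal Q_I).$$

(a) Compare with the family that has $\mathcal Q_a=\mathcal P_a$ and all other partitions trivial. The nonnegative function
$$\xi(j)=\sum_a\log\frac{|\mathcal P_a(j)|}{|\mathcal Q_a(j)|}$$
then has mean at most $2^s\alpha\log n$. It exceeds $\frac c2\log n$ on at most $2^{s+1}\alpha n/c$ pixels. Hence
$$N=\sum_j\sum_a\frac1{|\mathcal Q_a(j)|}\le\frac{s2^{s+1}\alpha n}{c}+smn^{c/2}\le\frac{n}{64s^3}.$$

(b) Let $\emptyset\ne X\subseteq P$, and let $X^a$ be the union of the cells of $\mathcal Q_a$ meeting $X$. For every nonempty $A\subseteq I$, split each cell of $\mathcal Q_A$ along $X$. The family remains admissible and no entropy decreases.

The entropy of $\mathcal Q_I$ increases by at least $\frac{|X|}n\log\frac{|P|}{|X|}$. The binary entropy of $p$ is at most $p\log(e/p)$, so for $a\in I$ the entropy of $\mathcal Q_a$ increases by at most
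$$\frac1n\sum_{Q\in\mathcal Q_a}|X\cap Q|\log\frac{e|Q|}{|X\cap Q|}\le\frac{|X|}n\log\frac{e|X^a|}{|X|},$$
by Jensen's inequality. Minimality gives
$$\alpha\log\frac{|P|}{|X|}\le\sum_{a\in I}\log\frac{e|X^a|}{|X|}.\tag{4}$$

Let $Y,Y'\subseteq P$ be unions of cells of $\mathcal Q_J$ and $\mathcal Q_{J'}$ respectively, and write $\pi(Y)=|Y|/|P|$. Apply (4) to $X=Y\cap Y'$, if it is nonempty. We have $X^a\subseteq Y$ for $a\in J$ and $X^a\subseteq Y'$ for $a\in J'$. Therefore $\pi(X)^{2-\alpha/s}\le e^2\pi(Y)\pi(Y')$, which implies
$$\pi(Y\cap Y')\le e^2\big(\pi(Y)\pi(Y')\big)^{(1+2\beta)/2}.$$
Normalize $\|F\|_{L_r}=\|F'\|_{L_r}=1$ and integrate this inequality over the level sets of $F$ and $F'$. Markov's inequality gives
$$\mathbb E[FF']\le e^2\Big(\int_0^\infty\min(1,\tau^{-r})^{(1+2\beta)/2}d\tau\Big)^2=e^2(2+1/\beta)^2\le\kappa.\qquad∎$$

This family is fixed from now on.

### C. Smoothing Norms

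For $1\le t\le s$, put
$$\gamma_t=\beta^{t-1},\qquad p_t=\frac2{1+\gamma_t},\qquad q_t=\frac2{1-\gamma_t},\qquad R_t=\lceil\lambda/\gamma_t\rceil.$$
The exponents $p_t,q_t$ are conjugate, with $p_1=1$ and $q_1=\infty$.

Let $|M|$ be the entrywise absolute value of an $n\times n$ matrix, and let $\|M\|_*$ be its largest absolute row or column sum. Call $M$ an *$I$-matrix* if it is block diagonal along $\mathcal Q_I$. A $J$-matrix is an $I$-matrix whenever $J\subseteq I$. For an $I$-matrix with $|I|=t$, define
$$\|M\|_I=\max\Big(\|M\|_*,\ \max_{P\in\mathcal Q_I}\big\||M|\big\|_{L_{p_t}(P)\to L_{q_t}(P)}\Big).$$
This norm is invariant under transposition.

*Lemma 2:* Let $|I|=t$.

(a) If an $I$-matrix has entries at most $K/|P|$ in absolute value on each block $P$, then $\|M\|_I\le K$.

(b) For $I$-matrices, $\|MM'\|_I$ and $\|M'M\|_I$ are at most $\|M\|_I\|M'\|_*$.

(c) Let $J,J'\subsetneq I$ with $J\cup J'=I$. For a $J$-matrix $M$ and a $J'$-matrix $M'$,
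$$\|MM'\|_I\le\kappa\|M\|_J\|M'\|_{J'}.$$

(d) Let $t\ge2$. In a product of $R_t$ $I$-matrices, each with $\|\cdot\|_I\le K$, every row indexed in $P\in\mathcal Q_I$ has squared Euclidean norm at most $e^2K^{2R_t}/|P|$.

*Proof:* Part (a) is immediate. Part (b) holds because $|M'|$ has norm at most $\|M'\|_*$ on every $L_p(P)$.

(c) The norm $\|\cdot\|_*$ is submultiplicative, so only the smoothing bound needs proof. Put $\gamma=\gamma_{t-1}$, $p=p_{t-1}$, $q=q_{t-1}$ and $u=p_t$. Then
$$p\le u,\qquad\frac2q+\gamma=1,\qquad\frac1u=\frac1q+\frac\gamma r.$$
For $f,f'\ge0$ on $P$, let $F=|M|^\top f$ and $F'=|M'|f'$. On each cell of $\mathcal Q_J$, let $\bar F$ equal the $L_q$ norm of $F$ on that cell. Define $\bar F'$ from $F'$ and $\mathcal Q_{J'}$ in the same way.

Since $|J|\le t-1$, on each cell $\bar F$ is at most $\|M\|_J$ times the $L_p$ norm of $f$. As $p\le u$, this gives $\|\bar F\|_{L_u}\le\|M\|_J\|f\|_{L_u}$. The same holds for $\bar F'$.

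Let $\vartheta=u\gamma/r=1-u/q$. Wherever $FF'\ne0$, write
$$FF'=(F\bar F^{-\vartheta})\,(F'\bar F'^{-\vartheta})\,(\bar F\bar F')^\vartheta.$$
Apply Hölder's inequality with exponents $q,q,1/\gamma$. The first two factors have $L_q$ norms at most $\|\bar F\|_{L_u}^{1-\vartheta}$ and $\|\bar F'\|_{L_u}^{1-\vartheta}$. (When $q=\infty$, we have $\vartheta=1$ and both norms are at most 1.) By (3), the third factor has norm
$$\big(\mathbb E[\bar F^{u/r}\bar F'^{\,u/r}]\big)^\gamma\le\kappa\big(\|\bar F\|_{L_u}\|\bar F'\|_{L_u}\big)^\vartheta.$$
Thus $\mathbb E[f\cdot|M||M'|f']\le\kappa\|M\|_J\|M'\|_{J'}\|f\|_{L_u}\|f'\|_{L_u}$, and duality proves (c).

(d) For $f\ge0$ and $d\ge1$, Jensen's inequality gives $(|M|f)^d\le K^{d-1}|M|(f^d)$ pointwise. Hence each factor maps $L_{dp_t}$ to $L_{dq_t}$ with norm at most $K$. Since $q_t/p_t\ge e^{2\gamma_t}$, the product maps $L_2$ to $L_{\log n}$ with norm at most $K^{R_t}$. Finally, $\|f\|_\infty\le e\|f\|_{L_{\log n}}$ on $P$. The product therefore maps $L_2(P)$ to $L_\infty(P)$ with norm at most $eK^{R_t}$, which is the claim. ∎

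## IV. EXPANSION OF THE PROJECTION

### A. Inclusion–Exclusion Over Snapshots

A *system on $S\subseteq[n]$* consists of one vector $v_{a,Q}$, possibly zero and supported in $Q\cap S$, for each $a\in[s]$ and $Q\in\mathcal Q_a$. Let $V_I$ be the span of the vectors with $a\in I$, and let $\Pi_I$ be the orthogonal projection onto it. We write $\Pi_a=\Pi_{\{a\}}$ and $\Pi_\emptyset=0$. Define
$$\Delta_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\Pi_J,\qquad\text{so that}\qquad\Pi_I=\sum_{J\subseteq I}\Delta_J.$$
For nonempty $I$, $\Delta_I$ is a symmetric $I$-matrix. It has range in $V_I$ and vanishes outside $S\times S$.

Set $K_1=8^s\kappa$ and, for $|I|=t\ge2$,
$$\Lambda_t=K_{t-1}^{8R_t},\qquad K_t=\Lambda_t^2,\qquad Z_I=\Delta_I^{2R_t}.$$
The matrix $Z_I$ is positive semidefinite. The next lemma is the central estimate. It requires no lower bound on singular values.

*Lemma 3:* Let $|I|=t\ge2$. Suppose that a system on $S$ satisfies $\|\Delta_J\|_J\le K_{t-1}$ for all nonempty $J\subsetneq I$. Then
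$$\|\Delta_I-Z_I\|_I\le\Lambda_t,\tag{5}$$
and, for every $P\in\mathcal Q_I$,
$$\sum_{j\in P}Z_I(j,j)\le\Lambda_t\frac{|P\cap S|}{|P|}.\tag{6}$$

*Proof:* Write $K=K_{t-1}$ and $R=R_t$. Note that $K\ge8^s\kappa$.

*An identity.* Fix $J\subsetneq I$. For each $I'\subseteq I$, we have $\Pi_{I'}\Pi_{I'\cap J}=\Pi_{I'\cap J}$, that is,
$$\sum_{A\subseteq I',\ B\subseteq I'\cap J}\Delta_A\Delta_B=\sum_{B\subseteq I'\cap J}\Delta_B.$$
Multiply by $(-1)^{|I\setminus I'|}$ and sum over $I'$. On the left, only the terms with $A\cup B=I$ survive. The right side cancels entirely, since $J\ne I$. The surviving terms with $A=I$ sum to $\Delta_I\Pi_J$. Therefore
$$\Delta_I\Pi_J=\sum_{\emptyset\ne A\subsetneq I}W_{A,J},\qquad W_{A,J}=-\sum_{B\subseteq J,\ A\cup B=I}\Delta_A\Delta_B.\tag{7}$$
The range of $W_{A,J}$ lies in $V_A$. By Lemma 2(c), $\|W_{A,J}\|_I\le2^s\kappa K^2$.

*Proof of (5).* Let $\Sigma=\sum_{J\subsetneq I}\Delta_J=\Pi_I-\Delta_I$. Using $\Delta_J=\Pi_J\Delta_J$ and (7),
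$$\Delta_I-\Delta_I^2=\Delta_I\Sigma=\sum_{A,J}W_{A,J}\Delta_J.$$
Its $\|\cdot\|_I$ norm is at most $8^s\kappa K^3\le K^4$. Also $(\mathrm{Id}-\Sigma)\Delta_I=\Delta_I^2$, so
$$\Delta_I-Z_I=\sum_{d=0}^{2R-2}(\mathrm{Id}-\Sigma)^d(\Delta_I-\Delta_I^2).$$
Since $\|\mathrm{Id}-\Sigma\|_*\le2^sK\le K^2$, Lemma 2(b) bounds this sum by $K^{4R+2}\le\Lambda_t$.

*Proof of (6).* Restrict all matrices and subspaces to the block $P$. Let $\mathbf W=(W_{A,J})$ be the block matrix indexed by the nonempty proper subsets of $I$. It preserves the external direct sum $\mathcal H=\bigoplus_JV_J$.

The map $\sigma:\mathcal H\to V_I$ given by $\sigma((y_J))=\sum_Jy_J$ is onto, because $t\ge2$. By (7), $\sigma\mathbf W=\Delta_I\sigma$ on $\mathcal H$. Hence the characteristic polynomial of $\Delta_I$ on $V_I$ divides that of $\mathbf W$. As $\Delta_I$ vanishes on $V_I^\perp$, Schur's inequality (Appendix) gives
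$$\sum_{j\in P}Z_I(j,j)\le\|\mathbf W^R\|_F^2.$$
The matrix $\mathbf W^R$ has at most $4^s$ blocks. Each is a sum of at most $2^{s(R-1)}$ products of $R$ matrices $W_{A,J}$, and each product has at most $|P\cap S|$ nonzero rows. Lemma 2(d) now gives
$$\|\mathbf W^R\|_F^2\le e^2(4^s\kappa K^2)^{2R}\frac{|P\cap S|}{|P|}\le\Lambda_t\frac{|P\cap S|}{|P|}.\qquad∎$$

### B. Loads and Flatness

To continue the induction, the trace in (6) must be spread evenly over $P$. For a cell $Q\in\mathcal Q_a$, let $\theta_Q=|Q|/(8s)+8s^3$. The *loads* of pixel $j$ in a system are the nonnegative numbers
$$\rho_1(j)=\frac1{4s^2}\sum_a\theta_{\mathcal Q_a(j)}\Pi_a(j,j),$$
$$\rho_t(j)=\frac1{s2^{s+2}\Lambda_t}\sum_{|I|=t}|\mathcal Q_I(j)|\,Z_I(j,j)\qquad(2\le t\le s).$$
A system is *$t$-flat* if $\rho_1,\dots,\rho_t\le2$ at every pixel.

*Lemma 4:*

(a) A 1-flat system satisfies $\Pi_a(j,j)\le1/s$ for all $a,j$.

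(b) A $t$-flat system satisfies $\|\Delta_I\|_I\le K_t$ for $1\le|I|\le t$.

(c) For $t\ge2$, a $(t-1)$-flat system on $S$ satisfies $\sum_j\rho_t(j)\le|S|/(4s)$.

*Proof:* If $\rho_1\le2$ and $j\in Q\in\mathcal Q_a$, then
$$\Pi_a(j,j)\le\frac{8s^2}{\theta_Q}\le\min\Big(\frac1s,\frac{64s^3}{|Q|}\Big).$$
This proves (a). Each entry of a positive semidefinite block is bounded in absolute value by the largest diagonal entry of that block. Lemma 2(a) thus gives $\|\Pi_a\|_{\{a\}}\le64s^3\le K_1$, which is (b) for $t=1$.

Assume (b) for $t-1$. Lemma 3 then applies to any $(t-1)$-flat system, and summing (6) over $P$ and $I$ gives (c). If also $\rho_t\le2$, the entries of $Z_I$ on $P$ are at most $s2^{s+3}\Lambda_t/|P|$ in absolute value. By (5), $\|\Delta_I\|_I\le(1+s2^{s+3})\Lambda_t\le K_t$. ∎

## V. PIXEL WEIGHTS AND PROOF OF THEOREM 1

### A. Pruning and Rescaling

Start with all pixels. Whenever a cell $Q$ of some $\mathcal Q_a$ retains at least one but fewer than $\theta_Q$ pixels, delete those pixels. Each cell is used at most once, so at most $n/8+8s^3N\le n/4$ pixels are deleted. The remaining set $\Omega$ satisfies
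$$|\Omega|\ge3n/4,\qquad Q\cap\Omega=\emptyset\ \text{ or }\ |Q\cap\Omega|\ge\theta_Q\quad\text{for each cell }Q.\tag{8}$$

For weights $w\in(0,1]^\Omega$, consider the system on $\Omega$ in which $v_{a,Q}(w)$ has entries $w_jg_a(j)$ for $j\in Q\cap\Omega$. The dimension of each $V_I$ is independent of $w$, so all loads are continuous in $w$.

We switch on each level only when the lower levels are flat. Put $\chi_1=1$ and, for $t\ge2$,
$$\chi_t=\min\Big(1,\max\big(0,\ 2-\max_{d<t,\ j}\rho_d(j)\big)\Big).$$
The total load $\rho(j)=\sum_{t=1}^s\chi_t\rho_t(j)$ is continuous in $w$. If $\chi_t>0$, the system is $(t-1)$-flat.

Each projection $\Pi_a$ has trace 1 on every cell of $\mathcal Q_a$ meeting $\Omega$. Hence (8) gives $\sum_j\rho_1(j)\le|\Omega|/(4s)$. Together with Lemma 4(c), this shows that for every $w$,
$$\sum_{j\in\Omega}\rho(j)\le|\Omega|/4.\tag{9}$$

The same bound holds asymptotically on the set of pixels whose weights vanish.

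*Lemma 5:* Let $w^\nu\in(0,1]^\Omega$ converge to $w^*$, and suppose that $S=\{j\in\Omega:w_j^*=0\}$ is nonempty. Along a subsequence,
$$\limsup_\nu\sum_{j\in S}\rho(j;w^\nu)\le|S|/4.$$

*Proof:* Pass to a subsequence on which all ratios $w_i^\nu/w_j^\nu$ converge in $[0,\infty]$. Group together the pixels whose ratio has a finite positive limit. These classes are totally ordered by the size of their weights. The set $\Omega\setminus S$ is either empty or the highest class.

Choose a representative in each class, and let $\omega_j\in(0,\infty)$ be the limit of $w_j^\nu$ divided by the weight of its representative. For a cell $Q\in\mathcal Q_a$ meeting $\Omega$, let $Q^*$ be its intersection with the highest class that it meets. After scalar normalization, $v_{a,Q}(w^\nu)$ converges to the nonzero vector $v_{a,Q}^*$ with entries $\omega_jg_a(j)$ on $Q^*$. A star will denote quantities of this limit system.

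For fixed $a$, these vectors have disjoint supports. Thus $\Pi_a\to\Pi_a^*$ and $\rho_1\to\rho_1^*$. Each $Q^*$ lies in $S$ or in $\Omega\setminus S$, and it lies in $S$ only when $Q\cap\Omega\subseteq S$. By (8),
$$\sum_{j\in S}\rho_1^*(j)\le|S|/(4s).\tag{10}$$

Suppose first that $\max_j\rho_1^*(j)\ge2$. Then $\chi_t\to0$ for all $t\ge2$. The loads $\rho_t$ are bounded uniformly in $w$, since $\Delta_I$ has operator norm at most $2^s$. So (10) proves the lemma in this case.

Otherwise, the limit system is 1-flat. Lemma 4(a) and the unit trace on each cell give $|Q^*|\ge s$. Each pixel lies in at most $s$ of the sets $Q^*$, indexed by the pairs $(a,Q)$. By Hall's theorem, these sets have distinct representatives.

Consider the minor of the vectors $v_{a,Q}^*$ on these representatives. It is a product of numbers $\omega_j$ times an integer polynomial in the $g_a(j)$. This polynomial is not zero: its matrix has distinct variables as nonzero entries, including the whole diagonal. By algebraic independence the minor is nonzero, so the limit vectors are linearly independent. Consequently all projections $\Pi_I$, all loads and all $\chi_t$ converge to their starred versions.

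The limit system is the orthogonal sum of a system on $S$ and a system on $\Omega\setminus S$. The first has loads $\rho_t^*$ on $S$ and zero elsewhere. For $t\ge2$ with $\chi_t^*>0$, it is $(t-1)$-flat, so Lemma 4(c) gives $\sum_{j\in S}\rho_t^*(j)\le|S|/(4s)$. Summing over $t$ and using (10) completes the proof. ∎

### B. A Flat Rescaling

*Lemma 6:* There is $w\in(0,1]^\Omega$ whose system is $s$-flat and for which $w_j=1$ on at least $3|\Omega|/4$ pixels.

*Proof:* For each integer $\nu\ge2$, consider the continuous map of $[1/\nu,1]^\Omega$ into itself given by
$$w_j\longmapsto\min\big(1,\max(1/\nu,\ w_j+1-\rho(j;w))\big).$$
Brouwer's theorem gives a fixed point $w^\nu$. It satisfies
$$w_j^\nu<1\ \Rightarrow\ \rho(j;w^\nu)\ge1,\qquad\quad w_j^\nu>1/\nu\ \Rightarrow\ \rho(j;w^\nu)\le1.\tag{11}$$
Pass to a convergent subsequence. If its limit had a nonempty zero set $S$, then eventually $\rho\ge1$ on $S$, contradicting Lemma 5. Hence some $w=w^\nu$ has all coordinates above $1/\nu$, and $\rho\le1$ everywhere.

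This gives $\rho_1\le1$, hence $\chi_2=1$, hence $\rho_2\le1$, and so on. The system is therefore $s$-flat. By (9) and (11), at most $|\Omega|/4$ weights are smaller than 1. ∎

### C. The Kernel Vector

*Proof of Theorem 1:* Take $w$ from Lemma 6 and let $\Pi=\Pi_{[s]}$. Lemma 4(b) gives
$$\|\Pi\|_*\le\sum_{\emptyset\ne I\subseteq[s]}\|\Delta_I\|_*\le2^sK_s.$$
Since $\operatorname{tr}\Pi\le N$, at most $2N\le n/32$ diagonal entries of $\Pi$ exceed $1/2$. We can therefore choose $i\in\Omega$ with $w_i=1$ and $\Pi(i,i)\le1/2$. Define
$$x_j=w_j\,(e_i-\Pi e_i)_j\quad(j\in\Omega),\qquad x_j=0\quad(j\notin\Omega).$$
The vector $e_i-\Pi e_i$ is orthogonal to every $v_{a,Q}(w)$, so $x$ solves (2). Moreover, $x_i\ge1/2$ and $\|x\|_1\le1+2^sK_s$. Thus $\|x\|_1/\|x\|_\infty\le K_s^2$.

Finally, $2\log K_1\le1/\beta$, and for $t\ge2$,
$$\frac{\log K_t}{\log K_{t-1}}=16R_t\le32\beta^{1-t}\lambda\le\beta^{-t}\lambda.$$
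Hence
$$\log K_s^2\le\beta^{-s(s+1)/2}\lambda^{s-1}\le(2^s/c)^{11s^2}\lambda^{s-1}.$$
Dividing $x$ by $\|x\|_\infty$ completes the proof. ∎

## VI. DISCUSSION AND CONCLUSION

At polynomial compression, the gap to the Welch bound observed in [1] persists for every sensor that reads each pixel a bounded number of times, even after arbitrary linear post-processing. Almost every pixel of such a sensor can be masked with subpolynomial flux. Three points delimit this result.

1. **Signal model.** The masking image depends on the sensing matrix. The result does not conflict with embeddings of a fixed finite data set or with the recognition rates reported in [1]. It covers localized bases such as Haar, and makes no claim about images sparse in a frequency basis.
2. **Size of the flux.** For fixed $s$ and $c$, Proposition 1 gives a constant lower bound, while (1) grows quasi-polylogarithmically. We do not know whether a bound independent of $n$ holds in Theorem 1.
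3. **Compression ratio.** The theorem is uninformative when $n/m$ is bounded. In particular, it does not settle the question recalled in [9] of whether kernels of sparse matrices of constant rate can be Euclidean sections.

## APPENDIX

*Schur's inequality.* If $\zeta_1,\dots,\zeta_d$ are the complex eigenvalues of a $d\times d$ matrix $M$, counted with algebraic multiplicity, then $\sum_i|\zeta_i|^2\le\|M\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.

*Hall's theorem.* A finite family of finite sets has distinct representatives if every $k$ of its members cover at least $k$ points. This holds if each set has at least $s$ points and each point lies in at most $s$ sets.

*Brouwer's theorem.* A continuous map of a nonempty compact convex subset of $\mathbb R^d$ into itself has a fixed point.

*Hoeffding's inequality.* For independent uniform signs $\varepsilon_1,\dots,\varepsilon_d$ and $\tau>0$, $\mathbb P(|\sum_i\varepsilon_i|\ge\tau d)\le2e^{-d\tau^2/2}$.

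## REFERENCES

[1] W. Benjilali, W. Guicquero, L. Jacques, and G. Sicard, "Hardware-compliant compressive image sensor architecture based on random modulations and permutations for embedded inference," *IEEE Trans. Circuits Syst. I*, 2020, doi: 10.1109/TCSI.2020.2971565.

[2] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[3] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best $k$-term approximation," *J. Amer. Math. Soc.*, vol. 22, 2009.

[4] J. Nelson, H. L. Nguyen, and D. P. Woodruff, "On deterministic sketching and streaming for sparse recovery and norm estimation," *Linear Algebra Appl.*, vol. 441, 2014.

[5] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," in *Proc. Allerton Conf.*, 2008.

[6] J. Nelson and H. L. Nguyen, "Sparsity lower bounds for dimensionality reducing maps," in *Proc. STOC*, 2013.

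[7] V. Guruswami, P. Manohar, and J. Mosheiff, "Sparsity and $\ell_p$-restricted isometry," arXiv:2205.06738.

[8] H. Huang, M. Rudelson, and K. Tikhomirov, "Well-invertible column subsets of sparse matrices are rare," arXiv:2607.05384.

[9] V. Guruswami, P. Manohar, and J. Mosheiff, "$\ell_p$-spread and restricted isometry properties of sparse random matrices," arXiv:2108.13578.

[10] A. Schild, S. Rao, and N. Srivastava, "Localization of electrical flows," in *Proc. SODA*, 2018.

[11] A. Siegel, "On universal classes of extremely random constant-time hash functions," *SIAM J. Comput.*, vol. 33, 2004.

[12] K. G. Larsen, J. Nelson, and H. L. Nguyen, "Time lower bounds for nonadaptive turnstile streaming algorithms," in *Proc. STOC*, 2015.

[13] O. Korten, T. Pitassi, and R. Impagliazzo, "Stronger cell probe lower bounds via local PRGs," in *Proc. FOCS*, 2025.

[14] V. Guruswami, X. Lyu, and W. Yuan, "Cell-probe lower bounds via semi-random CSP refutation: Simplified and the odd-locality case," arXiv:2507.22265.

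[15] S. Arora, B. Barak, and D. Steurer, "Subexponential algorithms for unique games and related problems," *J. ACM*, vol. 62, 2015.

[16] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, 2002.

[17] B. Barak, Z. Dvir, A. Wigderson, and A. Yehudayoff, "Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes," in *Proc. STOC*, 2011.

[18] S. Weinberg, "Systematic solution of multiparticle scattering problems," *Phys. Rev.*, vol. 133, 1964.
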